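\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pint}{P_{\mathsf{int}}}
\newcommand{\Qint}{Q_{\mathsf{int}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rk}{rk}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{On the homeomorphism type of Pareto critical sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the Pareto critical set of an unconstrained multiobjective optimization problem with $C^2$ objectives is a topological manifold with boundary. If the weighted Hessians belonging to the KKT multipliers are invertible, it is a manifold of dimension $m$ if and only if the Jacobian has rank $m$ at every point with a strictly positive multiplier. The remaining points then form its boundary, and for strongly convex objectives it is a closed ball. The multipliers need not be unique and the rank may drop on the boundary, so the criterion applies to any number of objectives. As a consequence, the Pareto set of a strongly convex problem with $k$ objectives and $n$ variables is generically a ball if and only if $2k\le n+3$ or $k\ge 2n$.
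\end{abstract}

\section{Introduction}

The solution of a problem with $k$ conflicting objectives $f_1,\dots,f_k$ on $\R^n$ is a whole set of compromises, the \emph{Pareto set}. Methods that trace this set, parametrize it or recover it from its boundary usually picture it as a manifold with boundary. This picture can fail even for three convex quadratics in the plane.

The first-order candidates for optimality form the \emph{Pareto critical set} $P$. These are the points at which some convex combination of the gradients vanishes, and the vector of coefficients is called a \emph{KKT multiplier}. Gebken, Peitz and Dellnitz \cite{GPD} split $P$ into the set $\Pint$ of points with a strictly positive multiplier and the remainder $P_0$. They regard $\Pint$ as a kind of interior, but observe that it need not be a manifold, and they work with an ``edge'' defined by tangent cones in place of a boundary. They show that this edge is covered by the critical sets of subproblems whose size is the maximal rank of $Df$. We ask when the picture is literally true: for which problems is $P$ a manifold with interior $\Pint$ and boundary $P_0$, and which manifold is it?

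The known answers concern problems with unique multipliers. Following Smale \cite{Smale}, Hamada, Hayano, Ichiki, Kabata and Teramoto \cite{HHIKT} proved that the Pareto set of a strongly convex $C^2$ problem is diffeomorphic to a simplex if $\rk Df=k-1$ on all of $P$, and that this is generic for $2k\le n+3$. Hamada and Ichiki \cite{HI} obtained a homeomorphism for $C^1$ objectives under the same rank condition. For $\rk Df=k-1=n$, the set $P_0$ is identified with the topological boundary of $P$ in \cite[Lemma 3.19]{GPD}. All of these hypotheses force $k\le n+1$ and thus exclude the many-objective problems that motivate \cite{GPD}. For arbitrary $k$, contractibility is known in the convex case \cite{Peleg} and stratifications are known in the generic case \cite{deMelo,LP}. Neither property makes a set a manifold.

In this article we answer the question for all problems whose weighted Hessians are invertible at all KKT pairs, which is the regularity assumption of \cite[Lemma 3.3]{GPD}. We show (Theorem~\ref{thm:main}) that
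\[
P \text{ is a topological $m$-manifold with boundary}\iff \rk Df=m \text{ on } \Pint .
\]
In that case the boundary is $P_0$, and for strongly convex problems $P$ is a closed ball. The substance of the theorem is that nothing is assumed about the rank on $P_0$. Whole faces of the simplex of multipliers may collapse there, and the subproblems may have singular critical sets. Even for quadratic objectives of full rank the boundary need not be locally a graph (Example~\ref{ex:nograph}), so its charts cannot come from an implicit function theorem. We obtain them from the theory of cell-like maps. The criterion also shows that the dependence on $k$ is not monotone: singularities that survive perturbation appear when $2k\ge n+4$ and disappear again when $k\ge 2n$.

Section~\ref{sec:prelim} fixes the notation and states the topological results that we use. In Section~\ref{sec:main} we intersect $P$ repeatedly with small spheres and prove the criterion by induction on the dimension of these slices. Section~\ref{sec:generic} treats generic problems and examples, and Section~\ref{sec:concl} lists some open questions.

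A small example illustrates the criterion. Consider
\[
\min_{x\in\R^2}\ \Big(\tfrac12\|x-(1,1)^\top\|^2,\ \ \tfrac12\|x+(1,1)^\top\|^2,\ \ \tfrac12x_1^2+x_2^2\Big),
\]
a variant of \cite[Example 3.4]{HHIKT}. The point with multiplier $\alpha$ is $(\alpha_1-\alpha_2)\,(1,(1+\alpha_3)^{-1})^\top$. So $P$ consists of two lenses that touch at the origin, which is a point of $\Pint$ where the rank drops to $1$. If the second objective is replaced by $\frac12\|x\|^2$, the rank still drops at the origin, but the origin now lies in $P_0$ and $P$ is a disc. If instead we add a fourth objective $\frac12\|x-p\|^2$ with $p_1\ne p_2$, the rank is $2$ everywhere, and $P$ is again a disc.

\section{Multiobjective optimization and topology}\label{sec:prelim}

\subsection{Multiobjective optimization}

Let $U\subseteq\R^n$ be open, let $k\ge2$ and let $f:U\to\R^k$ be $C^2$. We write
\[
E:=\Big\{\alpha\in\R^k:\sum_i\alpha_i=1\Big\},\qquad E_0:=\Big\{\xi\in\R^k:\sum_i\xi_i=0\Big\},\qquad \Delta:=\{\alpha\in E:\alpha\ge0\}.
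\]
Interiors of subsets of $E$ are taken in $E$, and $\Delta^\circ$ is the interior of $\Delta$. For $\alpha\in\R^k$ put
\[
F(x,\alpha):=Df(x)^\top\alpha,\qquad H(x,\alpha):=\sum_i\alpha_i\nabla^2f_i(x).
\]

\begin{definition}
Let $L(x):=\{\alpha\in E:F(x,\alpha)=0\}$. The elements of $A(x):=L(x)\cap\Delta$ are the \emph{KKT multipliers} of $x$. As in \cite{GPD}, we set
\[
P:=\{x:A(x)\ne\emptyset\},\qquad \Pint:=\{x:A(x)\cap\Delta^\circ\ne\emptyset\},\qquad P_0:=P\setminus\Pint .
\]
\end{definition}

We assume $P\neq\emptyset$. For $\alpha\in A(x)$ we have $\R^k=E_0\oplus\R\alpha$, so $Df(x)^\top$ keeps its rank when restricted to $E_0$. Hence, for $x\in P$, the affine space $L(x)$ has codimension $\rk Df(x)$ in $E$. The map $A$ is upper semicontinuous because $\Delta$ is compact.

\begin{definition}
The problem is \emph{nondegenerate} if $H(x,\alpha)$ is invertible for all $x\in P$ and $\alpha\in A(x)$. It is \emph{single-sheeted} if, in addition, each $\alpha\in\Delta$ is a KKT multiplier of exactly one point $\phi(\alpha)$.
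\end{definition}

For a single-sheeted problem, the implicit function theorem and compactness extend $\phi$ to a $C^1$ map on a neighborhood of $\Delta$ in $E$. Near the graph of $\phi|_\Delta$, the zeros of $F$ in $U\times E$ are exactly the pairs $(\phi(\alpha),\alpha)$, and
\begin{equation}\label{eq:Dphi}
D\phi(\alpha)\xi=-H(x,\alpha)^{-1}Df(x)^\top\xi\qquad(x=\phi(\alpha),\ \xi\in E_0).
\end{equation}
In particular, $\rk D\phi(\alpha)=\rk Df(x)$. The problem is \emph{strongly convex} if $U=\R^n$ and the Hessians of all $f_i$ are uniformly positive definite. Such a problem is single-sheeted, $P$ is its Pareto set, and $f$ maps $P$ homeomorphically onto the Pareto front \cite{HHIKT,HI}.

\subsection{Some results from topology}

An \emph{ENR} is a Euclidean neighborhood retract. Topological manifolds with boundary are ENRs. A nonempty compact subset of an ENR is \emph{cell-like} if it contracts to a point in each of its neighborhoods. A proper map is \emph{cell-like} if the preimage of every point is cell-like. An \emph{$\eps$-homeomorphism} between subsets of $\R^n$ is a homeomorphism that moves no point by more than $\eps$. We put $S^{-1}:=\emptyset$.

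\begin{theorem}[Lacher \cite{Lacher}]\label{thm:lacher}
A cell-like map $p$ between ENRs restricts to a homotopy equivalence $p^{-1}(V)\to V$ for every open subset $V$ of the target.
\end{theorem}

\begin{theorem}[Cell-like approximation]\label{thm:CE}
Every cell-like map from $S^j$ onto a topological $j$-manifold without boundary is a uniform limit of homeomorphisms.
\end{theorem}

This is elementary for $j\le1$. See \cite{Youngs} for $j=2$, \cite{Armentrout,Siebenmann} for $j=3$, \cite{Quinn} for $j=4$ and \cite{Siebenmann} for $j\ge5$. The next statement is the theorem of Dyer and Hamstrom \cite{DH} on completely regular maps, combined with the local contractibility of homeomorphism groups of compact manifolds \cite{Cernavskii,EK}.

\begin{theorem}\label{thm:DH}
Let $N\subseteq\R^n$, let $\mathcal I$ be an interval and let $p:N\to\mathcal I$ be a proper continuous map whose fibers are all homeomorphic to $S^j$. Suppose that for every $t\in\mathcal I$ and $\eps>0$ there are $\eps$-homeomorphisms $p^{-1}(t')\to p^{-1}(t)$ for all $t'$ close to $t$. Then there is a homeomorphism $N\cong S^j\times\mathcal I$ under which $p$ becomes the projection.
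\end{theorem}

Using Theorems~\ref{thm:CE} and \ref{thm:DH} together is a classical technique, see \cite{Walsh}. We also need the following standard fact.

\begin{lemma}\label{lem:flow}
Let $N$ be a $C^1$ submanifold of a Euclidean space, $\mathcal I$ an open interval and $p:N\to\mathcal I$ a proper $C^1$ function without critical points. Then there is a homeomorphism $h:\Sigma\times\mathcal I\to N$ with $p(h(z,t))=t$, where $\Sigma$ is a fiber of $p$. If $\|Dp\|\ge\kappa>0$, then $h$ can be chosen $(2/\kappa)$-Lipschitz in $t$.
\end{lemma}
\begin{proof}
Give $N$ a compatible $C^\infty$ structure \cite[Chapter 2]{Hirsch} and approximate the gradient of $p$ by a smooth vector field $\eta$ with $Dp\,\eta>\frac12\|Dp\|\|\eta\|$. By properness, each flow line of $\eta$ meets each fiber exactly once. Parametrize the flow lines by $p$.
\end{proof}

\section{The topology of the Pareto critical set}\label{sec:main}

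Up to and including Theorem~\ref{thm:ball}, we assume that
\begin{equation}\label{eq:standing}
\text{the problem is single-sheeted and } \rk Df(x)=m\ge1\text{ for all }x\in\Pint .
\end{equation}
The aim is to show that a neighborhood of a point in $P_0$ is a cone over a sphere. For this we have to understand the intersections of $P_0$ with small spheres, and then their intersections with further spheres. We therefore treat all transversal slices of $P$ at once. This scheme of induction is borrowed from Perelman's study of Alexandrov spaces \cite{Perelman}.

\subsection{The set \texorpdfstring{$\Pint$}{Pint} and slices of \texorpdfstring{$P$}{P}}

\begin{lemma}\label{lem:Pint}
The set $\Pint$ is open in $P$ and is an $m$-dimensional $C^1$ submanifold of $\R^n$. The affine space $L(x)$ is a $C^1$ function of $x\in\Pint$.
\end{lemma}
\begin{proof}
Since $\Pint=\phi(\Delta^\circ)$ is dense in $P=\phi(\Delta)$, the rank of $Df$ is at most $m$ on $P$. Let $x_0=\phi(\alpha^0)$ with $\alpha^0\in\Delta^\circ$. The rank equals $m$ at all $x\in P$ near $x_0$. For these $x$, the space $L(x)$ is therefore defined by a fixed choice of $m$ independent equations among $F(x,\alpha)=0$, whose coefficients are $C^1$ in $x$.

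Let $D\subseteq\Delta^\circ$ be a small open $m$-dimensional disc through $\alpha^0$ that is transversal to $L(x_0)$. By \eqref{eq:Dphi}, $\phi|_D$ is an embedding. For $x\in P$ near $x_0$, the space $L(x)$ still meets $D$. So $\phi(D)\subseteq\Pint$ is a neighborhood of $x_0$ in $P$.
\end{proof}

We will use the following construction twice. Let $\gamma:\Delta^\circ\to\R$ be smooth with positive definite Hessian, and let $\mu(x)$ be the minimum of $\gamma$ on $L(x)\cap\Delta^\circ$. By Lemma~\ref{lem:Pint} and the implicit function theorem, the set of $x\in\Pint$ for which the minimum is attained is open, and the unique minimizer $s(x)$ is $C^1$ on it. This remains true if $\gamma$ depends smoothly on a parameter. Since $\mu\circ\phi\le\gamma$ with equality at $s(x)$, we have
\begin{equation}\label{eq:envelope}
D\mu(x)\,D\phi(s(x))=D\gamma(s(x))\quad\text{on }E_0 .
\end{equation}

First we apply this to $\gamma(\alpha)=\sum_i1/\alpha_i$. Put $b:=1/\gamma$ on $\Delta^\circ$ and $b:=0$ on $\partial\Delta$, and define
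\[
\rho:P\to[0,\infty),\qquad\rho(x):=\max_{\alpha\in A(x)}b(\alpha).
\]
The function $\rho$ is upper semicontinuous, vanishes exactly on $P_0$, and is $C^1$ on $\Pint$. Hence it is continuous. Formula \eqref{eq:envelope} gives
\begin{equation}\label{eq:Drho}
D\rho(x)\,D\phi(\alpha)\xi=\sum_i\Big(\frac{b(\alpha)}{\alpha_i}\Big)^2\xi_i\qquad(x\in\Pint,\ \alpha=s(x),\ \xi\in E_0).
\end{equation}
So the only critical point of $\rho$ in $\Pint$ is its unique maximizer $x^*:=\phi(\frac1k,\dots,\frac1k)$. From now on $s$ denotes the map that belongs to this choice of $\gamma$.

\begin{definition}
A smooth map $\psi:\R^n\to\R^q$, $q\ge0$, is \emph{admissible} if $0$ is a regular value of the restriction of $\psi\circ\phi$ to each open face of $\Delta$, including $\Delta^\circ$. We then put $d:=m-q$ and
\begin{gather*}
M:=\{\alpha\in\Delta:\psi(\phi(\alpha))=0\},\qquad Q:=\phi(M)=P\cap\psi^{-1}(0),\\
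\Qint:=Q\cap\Pint,\qquad Q_0:=Q\cap P_0,\qquad\Sigma_t:=\{x\in Q:\rho(x)=t\}.
\end{gather*}
\end{definition}

The case $q=0$ gives $Q=P$. In general, $M$ is a compact $C^1$ manifold with corners, hence a topological manifold with boundary $M\cap\partial\Delta$. The set $\Qint$ is a $C^1$ manifold of dimension $d$ and is dense in $Q$.

\begin{lemma}\label{lem:gradient}
Let $\psi$ be admissible. There are $t_0,\kappa>0$ such that $\|D(\rho|_{\Qint})\|\ge\kappa$ wherever $0<\rho<t_0$. The same constants can be used for all admissible maps $\psi-z$ with $\|z\|<t_0$.
\end{lemma}
\begin{proof}
Let $\bar\alpha\in M\cap\partial\Delta$ and $J:=\{i:\bar\alpha_i=0\}$. For $\alpha$ near $\bar\alpha$, the map $D(\psi\circ\phi)(\alpha)$ is surjective on $\{\xi\in E_0:\xi_J=0\}$. So its kernel contains a vector $\xi$ with $\xi_i=1$ for all $i\in J$, whose norm is bounded independently of $\alpha$. For $\alpha\in\Delta^\circ$ the numbers $b(\alpha)/\alpha_i$ add up to $1$, and those with $i\notin J$ tend to $0$ as $\alpha\to\bar\alpha$. Thus the right-hand side of \eqref{eq:Drho} is at least $1/(2k)$ near $\bar\alpha$. The vector $D\phi(\alpha)\xi$ is bounded, tangent to $\Pint$ and annihilated by $D\psi$.

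Finitely many of these neighborhoods cover $M\cap\partial\Delta$. For small $t_0$ they also cover $\{\alpha\in\Delta:b(\alpha)\le t_0,\ \|\psi(\phi(\alpha))\|\le t_0\}$. Since $b(s(x))=\rho(x)$, the assertion follows.
\end{proof}

\begin{lemma}\label{lem:CE}
Let $\psi$ be admissible and $0<t<t_0$. Then there is a cell-like map from $\Sigma_t$ onto $Q_0$ that moves no point by more than $2t/\kappa$.
\end{lemma}
\begin{proof}
Lemmas~\ref{lem:flow} and \ref{lem:gradient} give a homeomorphism
\[
h:\Sigma\times(0,t_0)\to\{x\in Q:0<\rho(x)<t_0\}
\]
with $\rho(h(z,t))=t$ that is $(2/\kappa)$-Lipschitz in $t$. It extends continuously to $t=0$. Write $h_t:=h(\cdot,t)$. As $\Sigma$ is compact and $\Qint$ is dense in $Q$, we have $h_0(\Sigma)=Q_0$. We show that $h_0$ is cell-like. Then $h_0\circ h_t^{-1}$ is the required map.

Let $x\in Q_0$, let $Z:=h_0^{-1}(x)$, and let $N$ be an open neighborhood of $Z$ in $\Sigma$. By compactness, $x$ has an open neighborhood $V$ in $Q$ with $V\cap\Qint\subseteq h(N\times(0,t_0))$. The set $O:=M\cap\phi^{-1}(V)$ is an ENR and contains the compact convex set $A(x)$. Hence some neighborhood $O'$ of $A(x)$ in $O$ contracts to a point in $O$. Since $O$ is a manifold with boundary and has interior $O\cap\Delta^\circ$, the inclusion $O\cap\Delta^\circ\to O$ is a homotopy equivalence. So the inclusion $O'\cap\Delta^\circ\to O\cap\Delta^\circ$ is null-homotopic as well.

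For small $\tau>0$, upper semicontinuity of $A$ gives $s(h_\tau(Z))\subseteq O'$. The inclusion of $Z$ into $N$ is then the composition
\[
Z\xrightarrow{\ s\circ h_\tau\ }O'\cap\Delta^\circ\hookrightarrow O\cap\Delta^\circ\xrightarrow{\ \phi\ }V\cap\Qint\xrightarrow{\ pr_\Sigma\circ h^{-1}\ }N ,
\]
and it is therefore null-homotopic.
\end{proof}

A cell-like image of a manifold need not be a manifold. To see that $Q_0$ is one, we have to identify the manifolds $\Sigma_t$ for slices by small spheres.

\subsection{Contours of convex sets of multipliers}

We identify $\Sigma_t$ by deforming $\Delta$ into a small ball through convex sets that satisfy Robinson's constraint qualification \cite{Robinson}. Compact convex sets carry the Hausdorff metric, and a \emph{body} is a compact convex set with nonempty interior.

\begin{definition}
A compact convex set $C$ is \emph{regular} for a $C^1$ map $\Theta$ into a Euclidean space if $0$ is an interior point of $D\Theta(\alpha)(C-\alpha)$ for every zero $\alpha\in C$ of $\Theta$.
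\end{definition}

We need three properties.
\begin{itemize}
\item[(R1)] The condition at $\alpha$ says that $D\Theta(\alpha)$ maps the cone generated by $C-\alpha$ onto the target. So it depends only on the part of $C$ near $\alpha$.
\item[(R2)] Regularity persists under small changes of $C$ and $C^1$-small changes of $\Theta$, uniformly for $C$ in a compact family. Indeed, it fails exactly if there are a zero $\alpha\in C$ and a unit vector $\eta$ with $\eta^\top D\Theta(\alpha)(\beta-\alpha)\le0$ for all $\beta\in C$, and this is a closed condition.
\item[(R3)] Let $\Theta(c)=0$, let $D\Theta(c)$ be surjective on a subspace $Y$, and let $\Lambda\ge1$. For small $\eps$, a set $C$ is regular if it contains the $\eps$-ball around $c$ in $c+Y$ and all zeros $\alpha\in C$ satisfy $\|\alpha-c\|\le\Lambda\eps$. Indeed, $D\Theta(\alpha)(C-c)$ contains a ball around $0$ whose radius is a fixed multiple of $\eps$, whereas $D\Theta(\alpha)(c-\alpha)=o(\eps)$. The argument only needs $D\Theta$ to be nearly constant near $c$. So one threshold for $\eps$ also serves all $C^1$-close maps and their zeros close to $c$.
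\end{itemize}

Call a body \emph{smooth} if it has the form $\{\alpha\in\Delta^\circ:\gamma(\alpha)\le0\}$, where $\gamma$ is smooth with positive definite Hessian. Every body in $\Delta$ is a limit of smooth ones: approximate it by a polytope $\{\ell_j\le0\text{ for all }j\}$ in $\Delta^\circ$ and take $\gamma=\sum_je^{\lambda\ell_j}-1$ with $\lambda$ large. Given an admissible $\psi$, the \emph{contour} of a smooth body $C$ is
\[
\Gamma(C):=\{x\in\Qint: L(x)\text{ meets }C\text{ but not the interior of }C\}.
\]

\begin{lemma}\label{lem:contour}
Let the body $C\subseteq\Delta$ be regular for $\psi\circ\phi$. Then all smooth bodies close enough to $C$ have homeomorphic contours.
\end{lemma}
\begin{proof}
Let $C'=\{\gamma'\le0\}$ and $C''=\{\gamma''\le0\}$ be two such bodies. Choose a smooth surjection $\chi:\R\to[0,1]$ and put $\gamma_\tau:=(1-\chi(\tau))\gamma'+\chi(\tau)\gamma''$. The smooth bodies $C_\tau:=\{\gamma_\tau\le0\}$ lie between $C'\cap C''$ and $C'\cup C''$. Thus they are close to $C$, and they are regular by (R2).

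Let $\mu(\tau,x)$ be the minimum of $\gamma_\tau$ on $L(x)\cap\Delta^\circ$, for $x\in\Qint$. It is a $C^1$ function near the set $\{(\tau,x):x\in\phi(M\cap C_\tau)\}$, which projects properly to the $\tau$-axis. Its zero set $N$ is the union of the sets $\{\tau\}\times\Gamma(C_\tau)$. Let $(\tau,x)\in N$ and let $\alpha$ be the minimizer. By regularity there is an interior point $\beta$ of $C_\tau$ with $D(\psi\circ\phi)(\alpha)(\beta-\alpha)=0$. The vector $D\phi(\alpha)(\beta-\alpha)$ is tangent to $\Qint$, and by \eqref{eq:envelope} the derivative of $\mu(\tau,\cdot)$ in this direction is $D\gamma_\tau(\alpha)(\beta-\alpha)<0$. So $N$ is a $C^1$ manifold on which $\tau$ is a proper function without critical points, and Lemma~\ref{lem:flow} applies.
\end{proof}

We call the homeomorphism type of these contours the \emph{type} of $C$. It is constant along paths of regular bodies in $\Delta$. The simplex $\Delta$ is regular by admissibility and (R1). It is the limit of the smooth bodies $\{b\ge t\}$, whose contours are the sets $\Sigma_t$. Hence the type of $\Delta$ is that of $\Sigma_t$ for $0<t<t_0$.

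\begin{lemma}\label{lem:smallball}
Let $c\in M\cap\Delta^\circ$ and fix any Euclidean norm on $E_0$. The contour of each sufficiently small ball around $c$ is homeomorphic to $S^{d-1}$.
\end{lemma}
\begin{proof}
Take a $C^1$ parametrization $u\mapsto x(u)$ of $\Qint$ with $x(0)=\phi(c)$, and let $c+e(u)$ be the point of $L(x(u))$ closest to $c$. The map $e$ is $C^1$ with $e(0)=0$, and $De(0)$ is injective because $\phi(c+e(u))=x(u)$. Uniformly for unit vectors $u\in\R^d$ we have
\[
\frac{d}{d\tau}\|e(\tau u)\|^2=2\tau\big(\|De(0)u\|^2+o(1)\big)>0\qquad(\tau\downarrow0).
\]
For small $\eps$, the contour of the $\eps$-ball is $\{\|e\|=\eps\}$, which is thus a radial graph over $S^{d-1}$.
\end{proof}

\subsection{Slices by small spheres}

In this subsection $\psi$ is admissible and $x_0\in Q_0$. We abbreviate $A:=A(x_0)$, $G:=Df(x_0)^\top$ and $\Psi:=D\psi(x_0)$, and we put
\[
\psi^r(x):=\big(\psi(x),\ \|x-x_0\|^2-r^2\big).
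\]
The objects that belong to $\psi^r$ carry the superscript $r$.

\begin{lemma}\label{lem:admissible}
The map $\psi^r$ is admissible for all small $r>0$.
\end{lemma}
\begin{proof}
Otherwise there are an open face of $\Delta$, with tangent space $T$, and points $\alpha^j\in M$ in this face with the following properties. The points $x^j:=\phi(\alpha^j)$ satisfy $r_j:=\|x^j-x_0\|\downarrow0$, and with $u^j:=(x^j-x_0)/r_j$ the maps
\begin{equation}\label{eq:notonto}
T\to\R^{q+1},\qquad\xi\mapsto\big(D\psi(x^j)D\phi(\alpha^j)\xi,\ (u^j)^\top D\phi(\alpha^j)\xi\big)
\end{equation}
are not surjective. We may assume that $\alpha^j\to a\in A$ and $u^j\to u$. Then $\Psi u=0$. Moreover,
\[
0=F(x^j,\alpha^j)=G(\alpha^j-a)+r_jH(x_0,a)u+o(r_j)
\]
and $\alpha^j-a\in T$. So $H(x_0,a)u\in G(T)$, that is, $u\in D\phi(a)T$. Since $T$ contains the tangent space of the open face that contains $a$, admissibility of $\psi$ gives $\Psi D\phi(a)T=\R^q$. The limit of the maps \eqref{eq:notonto} is therefore surjective, which is a contradiction.
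\end{proof}

The next lemma is the central step. Its proof rescales the space of multipliers and does not depend on the rank of $Df(x_0)$.

\begin{lemma}\label{lem:link}
We have $d\ge1$. For every sufficiently small $r>0$, the sets $\Sigma^r_t$ with $t>0$ small are homeomorphic to $S^{d-2}$.
\end{lemma}
\begin{proof}
We will connect $\Delta$ to arbitrarily small balls around a point of $M^r\cap\Delta^\circ$ by a path of bodies in $\Delta$ that are regular for $\psi^r\circ\phi$. The existence of this point shows that $d-1\ge0$, and the rest follows from Lemmas~\ref{lem:contour} and \ref{lem:smallball}.

\emph{Step 1: Rescaling.} Choose $\alpha^0$ in the relative interior of $A$ and let $J:=\{i:\alpha^0_i=0\}$. Then $J\ne\emptyset$, and $a_J=0$ for all $a\in A$. Let
\[
W:=\{\xi\in E_0:\xi_J=0,\ G\xi=0\},\qquad E_0=W\oplus Y,\qquad K:=\{y\in Y:y_J\ge0\},
\]
where $Y$ is any complement of $W$. The set $A=\Delta\cap(\alpha^0+W)$ is a neighborhood of $\alpha^0$ in $\alpha^0+W$, and the interior of $K$ in $Y$ is the nonempty set $\{y_J>0\}$. If $y\in K$ and $Gy=0$, then $\alpha^0+\tau y\in A$ for small $\tau>0$, so $y\in W$ and $y=0$. Hence $\|Gy\|/\|y\|$ is bounded away from zero on $K\setminus\{0\}$.

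On $E$ we use the coordinates $(a,y)\in(\alpha^0+W)\times Y$ given by $\alpha=a+ry$. For $a$ near $A$ we have $\phi(a)=x_0$. Put
\[
\Phi_r(a,y):=\frac{\phi(a+ry)-x_0}{r},\qquad\Phi_0(a,y):=D\phi(a)y=-H(x_0,a)^{-1}Gy .
\]
As $r\to0$, we have $\Phi_r\to\Phi_0$ in $C^1$ for $a$ near $A$ and $y$ bounded. This is clear for the values and the $y$-derivatives. For $\xi\in W$ and $x=\phi(a+ry)$, equation \eqref{eq:Dphi} and $G\xi=0$ give
\[
D_a\Phi_r\,\xi=-H(x,a+ry)^{-1}\frac{F(x,\xi)-F(x_0,\xi)}r\ \longrightarrow\ -H(x_0,a)^{-1}H(x_0,\xi)\Phi_0=D_a\Phi_0\,\xi .
\]
Up to constant factors in its components, $\psi^r\circ\phi$ is the map
\[
\Theta_r:=\big(\psi(x_0+r\Phi_r)/r,\ \|\Phi_r\|^2-1\big),
\]
which converges in the same sense to $\Theta_0:=(\Psi\Phi_0,\ \|\Phi_0\|^2-1)$.

If $\alpha=a+ry\in M^r$ and $x=\phi(\alpha)$, then $y\in K$ and $r\|Gy\|=\|F(x_0,\alpha)-F(x,\alpha)\|=O(r)$. So there is $R$ such that $\|y\|<R$ on $M^r$ for all small $r$, and also at all zeros of $\Theta_0$ in $A\times K$. For a cone $K'$ write $K'_R:=\{y\in K':\|y\|\le R\}$. By (R1), the truncations $\Delta\cap\{\|y\|\le R'\}$ with $R'\ge R$ form a path of regular bodies from $\Delta$ to
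\[
\Delta_r:=\{(a,y):y\in K_R,\ a_i+ry_i\ge0\text{ for }i\notin J\}.
\]
As $r\to0$, the bodies $\Delta_r$ converge to $C_0:=A\times K_R$, and they eventually contain any given compact subset of the interior of $C_0$.

\emph{Step 2: A path for the limit problem.} Let $A'\subseteq A$ be compact and convex, and let $K'\subseteq K$ be a closed convex cone. Then $A'\times K'_R$ is regular for $\Theta_0$ if
\begin{equation}\label{eq:onto}
\Psi D\phi(a)K'=\R^q\qquad\text{for all }a\in A'.
\end{equation}
Indeed, at a zero $(a,y)$ the cone in (R1) contains $\{0\}\times(K'+\R y)$, and the derivative of $\Theta_0$ in the direction $(0,y)$ is $(0,2)$.

Condition \eqref{eq:onto} holds for $A'=A$ and $K'=K$. This is because $\Psi D\phi(a)$ vanishes on $W$ and, by admissibility, is surjective on $\{\xi\in E_0:\xi_J=0\}\subseteq W+K$. In particular, $K$ has an interior point $y^*$ with $\Psi D\phi(\alpha^0)y^*=0$. Since $y^*\neq0$, we can scale it so that $c_0:=(\alpha^0,y^*)$ is a zero of $\Theta_0$. This zero is interior to $C_0$, and $D\Theta_0(c_0)$ is surjective on $\{0\}\times Y$. Fix a small $\eps>0$. Let $C_1$ be the closed $\eps$-ball around $c_0$ in the coordinates $(a,y)$, and let $\hat K\subseteq K$ be the cone generated by the closed $\eps$-ball around $y^*$. We deform $C_0$ into $C_1$ in three stages.
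\begin{enumerate}
\item Shrink $A$ to $\{\alpha^0\}$ by homotheties. Condition \eqref{eq:onto} holds throughout.
\item Shrink $K$ to $\hat K$. For this, write the two cones as $\{p\le0\}$ and $\{\hat p\le0\}$ with the sublinear function $p(y):=\min\{\lambda:y+\lambda y^*\in K\}$ and its analogue $\hat p$, and interpolate linearly between $p$ and $\hat p$. Both functions equal $-1$ at $y^*$, so the truncated cones vary continuously. All of them have $y^*$ in their interior, so \eqref{eq:onto} holds for $A'=\{\alpha^0\}$.
\item Pass from $\{\alpha^0\}\times\hat K_R$ to $C_1$ by Minkowski convex combinations. These sets contain the $\eps$-ball around $c_0$ in $\{\alpha^0\}\times Y$. Their points have the form $(a,\lambda y)$ with $\lambda\ge0$, $\|a-\alpha^0\|\le\eps$ and $\|y-y^*\|\le\eps$. At a zero of $\Theta_0$ we get $\lambda=\|\Phi_0(a,y)\|^{-1}=1+O(\eps)$. So these sets are regular by (R3).
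\end{enumerate}
This gives a path $(C_\tau)_{\tau\in[0,1]}$ of compact convex subsets of $C_0$ that are regular for $\Theta_0$.

\emph{Step 3: Back to $r>0$.} By (R2) there is $\eta>0$ such that, for all small $r$, every compact convex set within distance $\eta$ of some $C_\tau$ is regular for $\Theta_r$. Fix $\delta>0$ so small that $C'_\tau:=(1-\delta)C_\tau+\delta C_1$ is within $\eta$ of $C_\tau$ for all $\tau$. The $C'_\tau$ are bodies and lie in a compact subset of the interior of $C_0$. For small $r$ they are therefore contained in $\Delta_r$, and $\Delta_r$ is within $\eta$ of $C_0$. We join $\Delta_r$ to $C'_0$ by Minkowski combinations and then follow $C'_\tau$ to $C'_1=C_1$.

Since $D\Theta_0(c_0)$ is surjective, $\Theta_r$ has zeros $c_r\to c_0$. We translate $C_1$ so that its center becomes $c_r$, and then let its radius tend to $0$. If $\eps$ was chosen small enough, all these balls are regular by the last sentence of (R3). For fixed $r$ they are balls for a Euclidean norm on $E_0$, so the path is complete.
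\end{proof}

\subsection{The boundary of the Pareto critical set}

\begin{lemma}\label{lem:induction}
For every admissible $\psi$, the set $Q_0$ is a topological $(d-1)$-manifold without boundary. For $d\le0$ this means that it is empty.
\end{lemma}
\begin{proof}
We use induction on $d$. For $d\le0$ the assertion follows from Lemma~\ref{lem:link}. Let $d\ge1$ and $x_0\in Q_0$, and choose $r_0$ such that Lemmas~\ref{lem:admissible} and \ref{lem:link} apply to all $r\in(0,r_0)$. By Lemma~\ref{lem:CE}, the set
\[
Q_0^r=\{x\in Q_0:\|x-x_0\|=r\}
\]
is a cell-like image of $S^{d-2}$. If $d=1$, it is empty and $x_0$ is isolated in $Q_0$. Let $d\ge2$. By the induction hypothesis $Q_0^r$ is a $(d-2)$-manifold, so it is a sphere by Theorem~\ref{thm:CE}.

Fix $r\in(0,r_0)$ and $\eps>0$. By Lemma~\ref{lem:gradient}, the same constants $t_0,\kappa$ serve all $\psi^{r'}$ with $r'$ in an open interval $\mathcal I$ around $r$. Fix $0<t<t_0$ with $2t/\kappa<\eps/3$. Lemma~\ref{lem:CE} and Theorem~\ref{thm:CE} yield an $(\eps/3)$-homeomorphism $\Sigma_t^{r'}\to Q_0^{r'}$ for each $r'\in\mathcal I$.

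Along $N:=\bigcup_{r'\in\mathcal I}\Sigma_t^{r'}$, the functions $\|x-x_0\|$ and $\rho$ have independent differentials on $\Qint$, by Lemmas~\ref{lem:admissible} and \ref{lem:gradient}. So $N$ is a $C^1$ manifold, and Lemma~\ref{lem:flow} applies to $\|x-x_0\|:N\to\mathcal I$. It gives $(\eps/3)$-homeomorphisms $\Sigma_t^{r'}\to\Sigma_t^r$ for $r'$ close to $r$. For these $r'$, the composition
\[
Q_0^{r'}\longrightarrow\Sigma_t^{r'}\longrightarrow\Sigma_t^r\longrightarrow Q_0^r
\]
is an $\eps$-homeomorphism.

By Theorem~\ref{thm:DH}, the set $\{x\in Q_0:0<\|x-x_0\|<r_0\}$ is homeomorphic to $S^{d-2}\times(0,r_0)$, with $\|x-x_0\|$ as the second coordinate. Adding $x_0$ gives the open cone over $S^{d-2}$, which is $\R^{d-1}$.
\end{proof}

\begin{theorem}\label{thm:ball}
If \eqref{eq:standing} holds, there is a homeomorphism from $P$ onto the closed unit ball of $\R^m$ that maps $P_0$ onto $S^{m-1}$.
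\end{theorem}
\begin{proof}
Take $q=0$. Then every body in $\Delta$ is regular, so $\Sigma_t\cong S^{m-1}$ for small $t>0$ by Lemmas~\ref{lem:contour} and \ref{lem:smallball}. Consider the proper map $\rho:P\setminus\{x^*\}\to[0,\rho(x^*))$. Over $(0,\rho(x^*))$ it is a product by Lemma~\ref{lem:flow}. Its fiber over $0$ is $P_0$, which is an $(m-1)$-manifold by Lemma~\ref{lem:induction}. So Lemma~\ref{lem:CE} and Theorem~\ref{thm:CE} give $(3t/\kappa)$-homeomorphisms $\Sigma_t\to P_0$. Theorem~\ref{thm:DH} now shows that $P\setminus\{x^*\}\cong S^{m-1}\times[0,\rho(x^*))$, with $P_0$ corresponding to $S^{m-1}\times\{0\}$. The assertion follows by passing to one-point compactifications.
\end{proof}

We now drop assumption \eqref{eq:standing} and prove the main result.

\begin{theorem}\label{thm:main}
Let the problem be nondegenerate and let $m\ge0$. The following are equivalent:
\begin{enumerate}
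\item[(a)] $P$ is a topological $m$-manifold with (possibly empty) boundary.
\item[(b)] $\rk Df(x)=m$ for all $x\in\Pint$.
\end{enumerate}
If they hold, the boundary of $P$ is $P_0$. If the problem is also single-sheeted, then $P$ is homeomorphic to a closed $m$-ball.
\end{theorem}
\begin{proof}
We first localize. Let $x_0\in P$. Choose a ball $U'$ around $x_0$ and a convex polytope $C\subseteq\Delta$ that is a neighborhood of $A(x_0)$ in $\Delta$, such that $\|\mathrm{Id}-H(x_0,\alpha)^{-1}H(x,\alpha)\|\le\frac12$ on $U'\times C$. After shrinking $C$, the contraction principle shows that for each $\alpha\in C$ the map $F(\cdot,\alpha)$ has exactly one zero $\phi(\alpha)$ in $U'$. Let $\beta^1,\dots,\beta^l$ be the vertices of $C$. The objectives
\[
\tilde f_j:=\sum_i\beta_i^jf_i\big|_{U'}\qquad(j=1,\dots,l)
\]
form a single-sheeted problem with $\tilde P=\phi(C)$ and $\tilde P_{\mathsf{int}}=\phi(C^\circ)\subseteq\Pint$. Since the $\beta^j$ span $\R^k$, we have $\rk D\tilde f=\rk Df$. For $x$ near $x_0$, the set $A(x)$ lies in the interior of $C$ relative to $\Delta$. So near $x_0$ we have $\tilde P=P$ and $\tilde P_{\mathsf{int}}=\Pint$.

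Assume (b). If $m=0$, then $\phi$ is constant by \eqref{eq:Dphi}, so $\tilde P=\tilde P_{\mathsf{int}}$ is a point. Otherwise $\tilde P$ is a ball with boundary $\tilde P_0$ by Theorem~\ref{thm:ball}. This proves (a) and identifies the boundary. For a single-sheeted problem the same argument applies to $f$ itself.

Assume (a), and let $x_0\in\Pint$ and $j:=\rk Df(x_0)$. Let $V\subseteq\phi(C)$ be an open neighborhood of $x_0$ in $P$. The fibers of $\phi:C\to\phi(C)$ are convex, so $\phi^{-1}(V)\to V$ is a cell-like map between ENRs. Theorem~\ref{thm:lacher} and excision give
\[
H_*(P,P\setminus\{x_0\})\cong H_*(C,C\setminus L(x_0))\cong H_*(\R^j,\R^j\setminus\{0\}),
\]
because $L(x_0)$ has codimension $j$ and meets the interior of $C$. The local homology of an $m$-manifold with boundary vanishes outside degree $m$. Hence $j=m$.
\end{proof}

\begin{corollary}\label{cor:convex}
For a strongly convex $C^2$ problem the following are equivalent: the Pareto set is a topological manifold with boundary; the Pareto set and the Pareto front are homeomorphic to a closed ball; the rank of $Df$ is constant on $\Pint$.
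\end{corollary}

\begin{remark}
The covering of the edge by subproblems in \cite[Corollary 4.6]{GPD} carries over to this boundary. Let $m\ge1$ and $x\in P_0$. The convex hull of the gradients at $x$ has dimension at most $m$ and contains $0$ in a proper face. By Carath\'eodory's theorem, $x$ is Pareto critical for a subproblem with $m$ objectives. In the strongly convex case, these subproblems therefore cover an $(m-1)$-sphere that bounds the Pareto set.
\end{remark}

\section{Dependence on the number of objectives}\label{sec:generic}

\subsection{Generic problems}

We now determine the dimensions in which the Pareto set of a strongly convex problem is typically a ball. The range $2k\le n+3$ in part (a) below is due to \cite{HHIKT}, and \cite[Remark 4.4]{HHIKT} contains an example of a rank drop that survives small linear perturbations.

\begin{theorem}\label{thm:generic}
Let $n\ge1$, $k\ge2$ and $m:=\min\{n,k-1\}$.
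\begin{enumerate}
\item[(a)] Let $2k\le n+3$ or $k\ge2n$, and let $f$ be strongly convex and $C^2$. For almost every $\Pi\in\R^{k\times n}$, the Pareto set of $x\mapsto f(x)+\Pi x$ is homeomorphic to a closed $m$-ball.
\item[(b)] For all other $(n,k)$ there is a strongly convex quadratic $f$ with the following property. If $\tilde f$ is strongly convex and sufficiently $C^2$-close to $f$ on the unit ball, then the Pareto set of $\tilde f$ is not a topological manifold with boundary.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $u:=k-m+1\ge2$ and $v:=n-m+1\ge1$. The $k\times n$ matrices of rank $m-1$ form a manifold $\mathcal R$ of codimension $uv$, and those of any smaller rank form a manifold of larger codimension. We have $uv=2(n-k+2)$ for $k\le n+1$ and $uv=k-n+1$ for $k\ge n+1$. So the condition on $(n,k)$ in (a) is equivalent to $uv>n$.

(a) The map $(x,B)\mapsto B-Df(x)$ is $C^1$. When $B$ ranges over the matrices of a fixed rank below $m$, its domain has dimension less than $kn$, so its image is a null set. For $\Pi$ outside these images, the rank of $Df+\Pi$ is at least $m$ everywhere. At Pareto critical points it is at most $m$. Now apply Theorem~\ref{thm:main}.

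(b) Here $uv\le n$, which implies $m\ge2$. Choose vectors $g_1,\dots,g_k$ with sum zero that span the $(m-1)$-dimensional space generated by $e_{v+1},\dots,e_n$. Their linear relations have a basis consisting of $\xi^1:=(\frac1k,\dots,\frac1k)$ and orthonormal vectors $\xi^2,\dots,\xi^u\in E_0$. For $2\le j\le u$, let $S_j$ be the symmetric permutation matrix that exchanges $e_l$ and $e_{(j-1)v+l}$ for $l=1,\dots,v$. For small $\eps>0$ the objectives
\[
f_i(x):=g_i^\top x+\tfrac12x^\top\Big(\mathrm{Id}+\eps\sum_{j=2}^u\xi_i^jS_j\Big)x
\]
are strongly convex, and $H(x,\xi^1)=\mathrm{Id}$ and $H(x,\xi^j)=\eps S_j$ for $j\ge2$.

The normal space of $\mathcal R$ at $Df(0)$ is spanned by the matrices $\xi^je_l^\top$ with $j\le u$ and $l\le v$. The gradient of $x\mapsto(\xi^j)^\top Df(x)e_l$ is $H(x,\xi^j)e_l$, a nonzero multiple of $e_{(j-1)v+l}$. These gradients are independent, so $Df$ is transversal to $\mathcal R$ at $0$.

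Consequently, $D\tilde f$ meets $\mathcal R$ transversally at some point $\tilde x$ near $0$. The kernel of $D\tilde f(\tilde x)^\top$ contains a vector near $\xi^1$, so $\tilde x\in\tilde P_{\mathsf{int}}$. If $\tilde P$ were a manifold, then by Theorem~\ref{thm:main} the set $\tilde P_{\mathsf{int}}$ would be an $(m-1)$-manifold contained in $(D\tilde f)^{-1}(\mathcal R)$. But near $\tilde x$ the latter is a manifold of dimension $n-uv<n-v=m-1$.
\end{proof}

In the plane, $k=3$ is thus the only number of objectives for which a strongly convex Pareto set can stably fail to be a ball. For $n=3$ the exceptional numbers are $k=4$ and $k=5$.

\subsection{Examples}

The first example shows that rank drops on $P_0$ occur in common problems.

\begin{example}
Consider ridge regression with several penalties, that is, $f_i(x)=\frac12x^\top S_ix$ for $i<k$ and $f_k(x)=\frac12\|Xx-y\|^2$. Assume that $X$ has rank $n\ge2$, that $X^\top y\ne0$, and that the $S_i$ are positive definite and span the symmetric matrices. For $x\ne0$ the vectors $S_ix$ span $\R^n$. At the origin the rank is $1$ and $A(0)$ is the entire facet $\{\alpha_k=0\}$ of $\Delta$. Since $0\in P_0$, the Pareto set is nevertheless a closed $n$-ball.
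\end{example}

The second example shows that Theorem~\ref{thm:main} cannot be strengthened to give a manifold with corners or a Lipschitz domain, even if the rank is $n$ everywhere.

\begin{example}\label{ex:nograph}
Let $n=3$, $k=5$ and $c_j:=(1,1,1)^\top+\eps e_j$ with $\eps>0$. Consider
\[
f_1=\tfrac12\|x\|^2,\qquad f_2=\tfrac12(x_1^2+2x_2^2+3x_3^2),\qquad f_{2+j}=\tfrac12\|x-c_j\|^2\quad(j=1,2,3).
\]
Since $\nabla f_1-\nabla f_{2+j}=c_j$, the rank is $3$ everywhere, and $P$ is a closed $3$-ball. With $B(t):=\operatorname{diag}(1,1+t,1+2t)$ we have $\phi(\alpha)=B(\alpha_2)^{-1}\sum_j\alpha_{2+j}c_j$. So the tangent cone of $P$ at $0\in P_0$ is
\[
T=\bigcup_{t\in[0,1]}B(t)^{-1}\operatorname{cone}(c_1,c_2,c_3).
\]
Suppose that $P$ is the epigraph of a function in some $C^1$ chart around $0$. Then $T+\R_{\ge0}w\subseteq T$ for some $w\ne0$. Hence $w\in T$, and the section $T\cap\{x_1=1\}$ is star-shaped about $w/w_1$. As $\eps\to0$, this section converges to the hyperbolic arc $\{(1,(1+t)^{-1},(1+2t)^{-1}):t\in[0,1]\}$. A Hausdorff limit of compact star-shaped sets is star-shaped, and this arc is not. So for small $\eps$ there is no such chart.
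\end{example}

\section{Conclusion and outlook}\label{sec:concl}

\subsection{Conclusion}
For a nondegenerate problem, the only obstruction to $P$ being a topological manifold is a change in the rank of the Jacobian among the points with a strictly positive multiplier. When there is none, $\Pint$ and $P_0$ are the interior and the boundary of $P$, and a strongly convex Pareto set is a closed ball. For strongly convex problems, the obstruction can survive perturbation exactly when $(n+4)/2\le k\le2n-1$.

\subsection{Outlook}
Our homeomorphism is not constructive. An explicit parametrization of the ball would be useful for approximating Pareto sets with many objectives. We do not know whether it can be chosen bi-Lipschitz when the rank is constant on all of $P$, or semialgebraic when the objectives are polynomials. It would also be interesting to know whether Corollary~\ref{cor:convex} holds for $C^1$ objectives, and what replaces the rank condition in the presence of constraints.

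\end{document}
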